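# An approximation scheme for remote estimation of finite sources over a fixed packet-drop channel with Markovian state

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter observes a finite Markov source and selects the power at which to send it over a packet-drop channel with Markovian state. The receiver sees the channel state and returns it with an acknowledgment. What a missing packet reveals depends on the channel state, so an optimal estimator is a function on exponentially many channel histories. We show that almost all of this dependence can be discarded.

Suppose that the channel state is irreducible and aperiodic, that there are finitely many power levels, that delivery is possible but never free, and that the distortion is a squared Hilbert distance bounded by one (for example, Hamming distortion). Then, for every $\varepsilon>0$, total cost at most $(1+\varepsilon)J^*+\varepsilon$, where $J^*$ is the team optimum, is achieved by a receiver that reads the channel at a bounded number of prescheduled slots between deliveries. It uses these readings to prune a bounded collection of source paths. Both bounds are independent of the source and of the horizon. For a fixed channel and fixed $\varepsilon$, a randomized algorithm finds such a strategy in time polynomial in the number of source states and the horizon. The constant factor is of tower type in $1/\varepsilon$.

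## I. Introduction

### A. Motivation and literature overview

In remote estimation, a sensor decides when and how strongly to transmit, and a receiver tracks the source from whatever arrives. The two designs are coupled because the absence of a packet is itself an observation, whose meaning is set by the transmission strategy.

We study the model of Chakravorty and Mahajan [1], in which the drop probability depends on the transmit power and on a Markovian channel state. For scalar autoregressive sources with symmetric unimodal noise, they show that the receiver may ignore the meaning of missing packets. This continues work on noiseless channels [2], [3]; related results for fading channels appear in [4], [5]. For a general finite source, [1] gives a dynamic program on the simplex of beliefs. That program characterizes the optimum, but it gives neither a compact strategy nor an efficient algorithm.

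Once the symmetry and unimodality assumptions are dropped, silence can be valuable. Molin and Hirche [6] demonstrate this for bimodal noise, using alternating optimization. Learning methods are developed in [7]. Planchon *et al.* [8] review the related remote control problem, for which there are costly exact methods, heuristics, and guarantees of local optimality. Cogill, Lall and Hespanha [9] obtain a constant-factor guarantee for linear sources with the estimator fixed in advance. General results on belief-state programs do not help, since finite-horizon partially observed decision problems are hard even to approximate [10].

The channel state creates a particular difficulty. Without it, the estimates used between two deliveries form a single sequence. With it, they form a tree. A blank in a good state suggests that the transmitter was off, whereas a blank in a bad state says little. For a slowly varying source, such an inference remains relevant long after the channel has mixed. Truncating the tree at a fixed depth does not solve the problem either, because optimal inter-delivery times can be arbitrarily long.

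### B. Contributions

Except where stated otherwise, our results concern finite sources, a fixed channel satisfying Assumption 1, and a bounded squared Hilbert distortion (Assumption 2).

1. We show that a near-optimal receiver needs only boundedly many channel readings between deliveries, at times chosen in advance (Theorem 1). This is the main result.
2. We obtain a randomized polynomial-time approximation scheme for the joint design (Theorem 2) and extend it to the long-term average cost (Corollary 1).
3. As a complement with a small constant, we show that one simulated path and no readings give a factor of two whenever higher power does not increase the drop probability (Theorem 3).
4. We show that the readings cannot be eliminated, and that the scheme cannot be extended to arbitrary distortion matrices unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several tools are borrowed. Replacing a centroid by that of a small sample is standard in clustering [11], [12]. Bounding the advantage of side information by mutual information is in the spirit of [13]. Our choice among rapidly growing scales follows proofs of regularity lemmas [14]. The factor two has the same origin as in the nearest-neighbor bound [15]. The step specific to this model is in Lemmas 3 and 4, which show that advance knowledge of the channel is worth little outside a bounded set of slots.

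### C. Notation

Uppercase letters denote random variables, $X_{a:b}=(X_a,\dots,X_b)$, and $[k]=\{1,\dots,k\}$. Entropy and mutual information are in nats.

### D. The communication system

*1) Source model.* The source $\{X_t\}$ is a Markov chain on a set $\mathbb X$ of size $n$. Its transition matrix $P$ is arbitrary.

*2) Channel model.* The state $\{S_t\}$ is a Markov chain on a finite set $\mathbb S$, with transition matrix $Q$, independent of the source. The power $U_t$ belongs to a finite set $\mathbb U\subset\mathbb R_{\ge0}$ that contains $0$. The output $Y_t$ is a blank with probability $p(S_t,U_t)$, and otherwise equals $X_t$. The latter event is a *delivery*. Power $u$ costs $\lambda(u)\ge0$. We take $p(s,0)=1$ and $\lambda(0)=0$, and call $(Q,p,\lambda)$ *the channel*.

**Assumption 1.** $Q$ is irreducible and aperiodic, $p(s,u)<1$ for some $(s,u)$, and $\lambda(u)>0$ for all $u\ne0$.

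### E. The decision makers and the information structure

Both agents know $(X_0,S_0)$. In slot $t\ge1$ they act according to
$$U_t=f_t(X_{0:t},S_{0:t-1},Y_{1:t-1}),\qquad \hat X_t=g_t(X_0,S_{0:t},Y_{1:t})\in\mathbb X.$$
Private or shared randomization cannot lower the optimal finite-horizon cost, as one sees by conditioning on it.

### F. The performance measures and problem formulation

**Assumption 2.** There is a map $\phi$ from $\mathbb X$ to a Hilbert space such that the distortion is $d(x,z)=\|\phi(x)-\phi(z)\|^2\le1$.

This covers Hamming distortion and, after normalization, squared error and absolute error in any dimension. The algorithm uses only $d$, not $\phi$.

**Problem 1 (Finite horizon).** Minimize
$$J_T(f,g)=\mathbb E\sum_{t=1}^T\big[\lambda(U_t)+d(X_t,\hat X_t)\big].$$

**Problem 2 (Infinite horizon).** Minimize $\limsup_{T\to\infty}J_T(f,g)/T$.

The optimal values are denoted by $J^*$ and $\bar J^*$.

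## II. Main results

### A. Structure of near-optimal communication strategies

A *cycle* starts after a delivery, or at time $0$, and lasts until the next delivery. At a delivery the estimate is the received symbol.

**Definition 1.** A *$(k,M)$-ensemble estimator* for a cycle starting at time $r$ consists of paths $\xi^1,\dots,\xi^k$ in $\mathbb X$, a set $\mathbb H\subseteq\{r+1,\dots,T\}$ of at most $M$ *reading times*, and a deletion rule. It maintains a set $A_t$ of retained paths, with $A_r=[k]$.

- If $t\notin\mathbb H$, then $A_t=A_{t-1}$.
- If $t\in\mathbb H$, then $A_t$ is a nonempty subset of $A_{t-1}$ determined by the *readings* $\{(S_{h-1},S_h):h\in\mathbb H,\ h\le t\}$.

Until the next delivery, the estimate is
$$\operatorname{ctr}_t(A_t)=\arg\min_{z\in\mathbb X}\sum_{i\in A_t}d(\xi^i_t,z),$$
with ties broken in a fixed order.

For Hamming distortion this is a plurality vote among the retained paths.

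**Theorem 1.** Fix a channel satisfying Assumption 1 and $\varepsilon\in(0,1]$. There are integers $k$ and $M$, depending only on the channel and $\varepsilon$, with the following property. For every finite source, every distortion satisfying Assumption 2, and every $T$, there is a deterministic strategy such that
$$J_T(f,g)\le(1+\varepsilon)J^*+\varepsilon\tag{1}$$
for all initial states, and which has the following form in a cycle starting at time $r$.

1. *Estimation strategy:* The receiver uses a $(k,M)$-ensemble estimator selected by $(r,X_r,S_r)$.
2. *Transmission strategy:* $U_t$ is a function of $t$, $(r,X_r,S_r)$, $X_t$, $S_{t-1}$, and the readings taken in this cycle before $t$.

**Theorem 2.** Under the same assumptions, for any $\gamma\in(0,1)$, the algorithm of Section III returns such a strategy and its cost with probability at least $1-\gamma$. It uses
$$O\big(n^3T^2\log(2nT/\gamma)\big)$$
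arithmetic operations and random draws. The implied constant depends only on the channel and $\varepsilon$.

Both theorems are proved in Appendix B.

**Remark 1.** The additive term in (1) is incurred once over the whole horizon. The guarantee therefore remains meaningful when the optimal cost per slot is arbitrarily small.

**Remark 2.** The proof gives $k=O(\varepsilon^{-8})$. Its bound on $M$ is a tower of exponentials of height polynomial in $1/\varepsilon$. Theorem 2 is thus a complexity result, and the algorithm is not practical with these constants.

**Remark 3.** No monotonicity of $p$ or $Q$ is required. In particular, $u$ may label one of several fading links whose joint state is $S_t$.

### B. Generalization to the infinite horizon model

**Corollary 1.** Under Assumptions 1 and 2, a horizon-$T$ strategy satisfying (1) for all initial states yields a strategy for Problem 2 with cost at most
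$$(1+\varepsilon)\bar J^*+(B+1)/T,$$
where the constant $B$, defined in (4), depends only on the channel.

See Appendix B for the proof.

### C. An estimator with a single path

Suppose that in each slot the agents use shared randomness to draw $\tilde X_t\sim P(\hat X_{t-1},\cdot)$, with $\hat X_0=X_0$. The receiver sets $\hat X_t=Y_t$ at a delivery and $\hat X_t=\tilde X_t$ otherwise. The best transmitter for this estimator solves a Markov decision process with state $(X_t,\tilde X_t,S_{t-1})$.

**Theorem 3.** Suppose that $p(s,u)$ is nonincreasing in $u$, and that $d$ is a metric or a squared Hilbert distance. Then this estimator and its best transmitter have cost at most $2J^*$. Assumption 1 and the bound $d\le1$ are not needed.

See Appendix C for the proof.

## III. Computing near-optimal strategies

### A. Constants of the channel

Define
$$q(s,u)=\sum_{s'}Q_{ss'}\big(1-p(s',u)\big),\qquad \kappa=\min_{q(s,u)>0}\frac{\lambda(u)}{q(s,u)}>0,\tag{2}$$
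and let $(s^\circ,u^\circ)$ attain the minimum. The *retry rule* uses power $u^\circ$ when the previous state is $s^\circ$, and power $0$ otherwise.

Start two copies of the channel state at any $s$ and $s'$. Let them move independently until they meet, and together afterwards. Keep the transmitter off through the meeting time, and then apply the retry rule. Let $\sigma$ be the number of slots up to the first delivery. By Assumption 1, this is the absorption time of a finite chain that is absorbed from every state. Hence there are $b\ge1$ and $\rho\in(0,1)$ such that
$$\mathbb P(\sigma>l)\le b\rho^l\qquad\text{for all } l\ge0 \text{ and all } s,s'.\tag{3}$$
Set
$$B=\kappa+\frac b{1-\rho},\quad \delta=\frac{\varepsilon\min(1,\kappa)}{20},\quad L=1+\frac B\delta,\quad j=\Big\lceil\Big(\frac{34L}\delta\Big)^2\Big\rceil,\quad k=j^2.\tag{4}$$

### B. Performance of an estimator over one cycle

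Let $C_r(x,s)$ be the optimal cost over slots $r+1,\dots,T$ when both agents know that $(X_r,S_r)=(x,s)$. Thus $C_T=0$ and $J^*=C_0(X_0,S_0)$.

Consider an ensemble estimator $g$, with estimates $c_t$, in a cycle starting from $(r,x,s)$. Let $\tau$ be the next delivery time, with $\tau=T+1$ if there is none. For a terminal cost $K$ that vanishes from time $T$ on, define
$$\mathcal V_{r,x,s}(g;K)=\min\ \mathbb E\Big[\sum_{t=r+1}^{\min(\tau,T)}\lambda(U_t)+\sum_{t=r+1}^{\tau-1}d(X_t,c_t)+K_\tau(X_\tau,S_\tau)\Big],\tag{5}$$
where the minimum is over transmission rules. This is a Markov decision process whose state consists of $X_t$, $S_{t-1}$ and the past readings. For fixed $k$ and $M$, it is solved in $O(n^2T)$ operations.

### C. Choice of the reading times

Draw $k$ independent source paths $\xi^1,\dots,\xi^k$ starting from $X_r=x$. We use two kinds of reading times.

The first kind marks the separation of the paths. Let $D^{ii'}_t=\sum_{v=r+1}^td(\xi^i_v,\xi^{i'}_v)$. Let $\mathbb H_0$ be the set of times at which, for some pair $(i,i')$, the integer $\lfloor k^4D^{ii'}_t\rfloor$ increases from a value at most $4Lk^4$. Then
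$$|\mathbb H_0|\le h_0:=\lceil k^2(4Lk^4+1)\rceil.$$

The second kind marks times at which the source is likely to move away from a path that it has followed so far. With the paths held fixed, define
$$\ell^i_t(z)=4b\sum_{l=0}^{T-t}\rho^l\,\mathbb E\big[d(X_{t+l},\xi^i_{t+l})\mid X_t=z\big],\tag{6}$$
$$w^i_t=\prod_{v=r+1}^t\Big(1-\frac{d(X_v,\xi^i_v)}{36L}\Big),\qquad e_t=2\sum_{i=1}^k\mathbb E\big[w^i_{t-1}\ell^i_t(X_t)\mid X_r=x\big].\tag{7}$$
Let $\mathbb H(m)$ be the union of $\mathbb H_0$ with the $m$ times of largest *score* $e_t$. Ties are broken in a fixed order, and all times are taken if there are fewer than $m$.

To fix the number of readings, put
$$\bar e=8bk\sum_{l\ge0}\rho^l(36L+l),\qquad \alpha=\big(\min\{Q_{ss'}:Q_{ss'}>0\}\big)^{|\mathbb S|},\qquad \omega=|\mathbb S|^{|\mathbb S|},$$
and let $\Psi(m)=k(h_0+m)\,\omega^{h_0+m}$. Define
$$m_0=0,\qquad m_{i+1}=m_i+\Big\lceil\frac{\bar e^2\,\Psi(m_i)}{\alpha^2\delta^2}\Big\rceil,\qquad I=\Big\lceil\frac{\bar e}\delta\Big\rceil,\qquad M=h_0+m_I.\tag{8}$$

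Let $\mathcal G(\xi)$ be the set of all ensemble estimators with paths $\xi$ and reading times $\mathbb H(m_I)$. Its size is bounded in terms of the channel and $\varepsilon$.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $K=(1+\delta)C$. For every $(r,x,s)$, with probability at least $1/2$ over $\xi$,
$$\min_{g\in\mathcal G(\xi)}\mathcal V_{r,x,s}(g;K)\le K_r(x,s)+4\delta.\tag{9}$$

The proof is given in Appendix A.

### D. The algorithm

Set $\hat C_T=0$. For $r=T-1,\dots,0$ and each $(x,s)$, do the following.

1. Draw $\lceil\log_2(n|\mathbb S|T/\gamma)\rceil$ independent ensembles $\xi$.
2. For every $g$ in the resulting sets $\mathcal G(\xi)$, compute $\mathcal V_{r,x,s}(g;\hat C)$.
3. Let $\hat C_r(x,s)$ be the smallest value. Store the minimizing estimator and its transmission rule.

The returned strategy uses the stored pair in each cycle. The algorithm does not need to know $C$.

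## IV. Discussions

### A. Comparison with the results of [1]

For finite sources, the optimal receiver of [1] updates a belief using every channel state. For the autoregressive sources of [1], the receiver uses no channel states. Theorem 1 shows that, under Assumptions 1 and 2, a bounded number per cycle suffices for any prescribed accuracy.

That number cannot be zero. Take $T=1$, $\mathbb X=\{-1,0,1\}$, $d(x,z)=(x-z)^2/4$, and $X_1$ uniform on $\{-1,1\}$. Let the channel states be i.i.d., good or bad with equal probability. A transmission costs $1/8$ and succeeds exactly in the good state.

Transmit only when $X_1=1$. On a blank, estimate $-1$ in the good state and $0$ in the bad state. The cost is $3/16$. If instead the estimate on a blank is a constant $c$, the best cost is $\mathbb E\min\{d(X_1,c),\,1/8+d(X_1,c)/2\}$. This equals $1/4$ for $c=0$ and $5/16$ for $c=\pm1$.

### B. The role of the distortion

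**Proposition 2.** Suppose Assumption 2 is weakened to $0\le d\le1$ and $d(x,x)=0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is an $\varepsilon>0$ for which no randomized polynomial-time algorithm returns, with probability at least $2/3$, a strategy satisfying (1) together with its cost. This holds even for a noiseless on/off channel.

See Appendix D for the proof.

### C. The special case with i.i.d. packet drops

When $|\mathbb S|=1$ there is nothing to read, and Lemma 2 below already proves (9) with the set $\mathbb H_0$. At most $(h_0+1)^k$ deletion rules must then be examined, so the constant in Theorem 2 falls to $\exp(\mathrm{poly}(1/\varepsilon))$. The tower arises only from the channel history.

## V. Conclusion

For a fixed channel satisfying Assumption 1 and a bounded squared Hilbert distortion, the joint design problem for finite sources can be approximated to any fixed accuracy in randomized polynomial time. The reason is structural: between deliveries, the receiver needs only a bounded ensemble of paths and a bounded number of prescheduled channel readings. We do not know whether polynomially many readings in $1/\varepsilon$ suffice, or whether a scheme exists when the channel is part of the input.

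## Appendix A. Proof of Proposition 1

We first replace an optimal estimator by an ensemble whose deletions may depend on the entire channel history. We then show that this dependence can be confined to the reading times.

Relabel time so that $r=0$. Write $K_0=K_0(x,s)$, and set $K_t=0$ for $t>T$.

### A. Preliminaries

We construct the channel from two i.i.d. sequences that are independent of each other and of the source.

- The random map $N_t:\mathbb S\to\mathbb S$ has independent values $N_t(s)\sim Q_{s\,\cdot}$, and $S_t=N_t(S_{t-1})$.
- The variable $\Theta_t$ is uniform on $(0,1)$, and the output is blank exactly when $\Theta_t\le p(S_t,U_t)$.

Let $\mathcal N$ be the support of $N_t$. It has at most $\omega$ elements, each of probability at least $\alpha$. Two states driven by the same maps are coupled as in Section III-A. Stopping times refer to the history of $(X,N,\Theta)$, enlarged by any independent auxiliary randomness.

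**Lemma 1.**

1. For any strategy and any stopping time $\zeta\le T$, the conditional expected cost after $\zeta$ is at least $C_\zeta(X_\zeta,S_\zeta)$.
2. $K_t(X_t,S_t)$ is a nonnegative supermartingale.
3. Between bounded stopping times, the expected transmission cost is at least $\kappa$ times the expected number of deliveries. Equality holds under the retry rule.

*Proof.* Given the history up to $\zeta$, the rest of the strategy is admissible for the problem starting from $(\zeta,X_\zeta,S_\zeta)$. This proves 1). For 2), apply 1) to an optimal strategy after its first slot, and discard the nonnegative cost of that slot. For 3), the conditional probability of a delivery in slot $t$ is $q(S_{t-1},U_t)$. By (2), $\lambda(u)\ge\kappa q(s,u)$, with equality for the pairs used by the retry rule. ∎

Until the last step of this appendix, we extend the cycle problem (5) in two ways. First, each agent sees $N_t$ when it sees $S_t$. Second, at the end of a blank slot $t$, the transmitter may *quit*, which ends the cycle at a charge of $B+K_t(X_t,S_t)$.

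The option to quit does not change any optimal cost-to-go. Indeed, by Lemma 1 and (3), the retry rule has expected transmission cost at most $\kappa$, expected distortion at most $b/(1-\rho)$, and expected terminal cost at most $K_t(X_t,S_t)$.

### B. Reduction to an ensemble

**Lemma 2.** With probability at least $1/2$ over $\xi$, there are nonempty sets $[k]=A_0\supseteq A_1\supseteq\cdots$ and a deterministic transmission rule with quitting such that:

1. $A_t$ is a function of $N_{1:t}$, and $A_t=A_{t-1}$ for $t\notin\mathbb H_0$.
2. With the estimates $\operatorname{ctr}_t(A_t)$, the expected cost $G$ of the cycle, including the terminal charge, is at most $K_0+2\delta$.
3. If the cycle has not ended by the end of slot $t$, then $\sum_{v=1}^td(X_v,\xi^i_v)\le18L$ for all $i\in A_t$.

*Proof.* **Construction.** Take a deterministic strategy that attains $C_0(x,s)$. Let $c^*_t$ be its estimate when all outputs so far are blank. This is a function of $N_{1:t}$. Let $f^*$ be its transmission rule up to the first delivery, modified to quit as soon as $\sum_{v=1}^td(X_v,c^*_v)\ge L-1$.

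Attach an independent copy $\Theta^i$ of $\Theta$ to each $\xi^i$, and put $(\xi^0,\Theta^0)=(X,\Theta)$. Run $f^*$ on all $k+1$ copies with the same maps $N$. Let $a^i_t$ be the indicator that the cycle of copy $i$ has not ended before slot $t$ and that its output in slot $t$ is blank. Since $d\le1$,
$$\sum_ta^i_t\,d(\xi^i_t,c^*_t)\le L\qquad\text{on every sample path.}\tag{10}$$

Let $R_t=\{i\in[k]:a^i_t=1\}$, with $R_0=[k]$. Let $\nu$ be the first time that $|R_t|<j$, or $T+1$ if there is none. Let $h(t)$ be the largest element of $\mathbb H_0\cup\{0\}$ not exceeding $t$. Define
$$A_t=R_{\min(h(t),\,\nu-1)}.$$
The new transmission rule follows $f^*$ and also quits at the end of slot $\nu$. Once copies $1,\dots,k$ are fixed, this rule is admissible and 1) holds.

**Proof of 3).** Let $t<\nu$ and $i,i'\in A_t=R_{h(t)}$. By (10) and the triangle inequality in the product Hilbert space, $D^{ii'}_{h(t)}\le4L$. By the definition of $\mathbb H_0$, the integer $\lfloor k^4D^{ii'}_v\rfloor$ is therefore constant for $h(t)\le v\le t$. Hence
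$$D^{ii'}_t-D^{ii'}_{h(t)}\le k^{-4}.\tag{11}$$

If the cycle has not ended by the end of slot $t\ge1$, then $t<\nu$ and $a^0_t=1$. Choose $i'\in R_t$. Going from $X$ to $c^*$, then to $\xi^{i'}$, and then to $\xi^i$, we get
$$\sum_{v=1}^td(X_v,\xi^i_v)\le\big(2\sqrt L+\sqrt{4L+1}\big)^2\le18L.$$

**Error in the centroid.** For $t<\nu$, let $z_t$ and $z'_t$ be the averages of $\phi(\xi^i_t)$ over $R_t$ and $A_t$. By convexity,
$$\|z_t-z'_t\|^2\le\sum_{i,i'\in A_t}d(\xi^i_t,\xi^{i'}_t).$$
The averages can differ only if $R_t\ne R_{h(t)}$, which happens for at most $k$ values of $h(t)$. Thus (11) gives
$$\sum_{t<\nu}\|z_t-z'_t\|^2\le1/k.\tag{12}$$

Let $\mu_t=\mathbb P(a^0_t=1\mid N)$; slots with $\mu_t=0$ contribute nothing below. Let $\bar z_t$ and $v_t$ be the mean and total variance of $\phi(X_t)$ given $N$ and $a^0_t=1$. By (10),
$$\sum_t\mu_t\big(v_t+\|\bar z_t-\phi(c^*_t)\|^2\big)\le L.\tag{13}$$
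Given $N$, the copies are i.i.d. Given also $R_t$, the vectors $\phi(\xi^i_t)$ with $i\in R_t$ are i.i.d. with mean $\bar z_t$ and variance $v_t$. Since $t<\nu$ means $|R_t|\ge j$,
$$\mathbb E\big[\mathbf 1_{\{t<\nu\}}\|z_t-\bar z_t\|^2\mid N\big]\le v_t/j.\tag{14}$$

Write $c_t=\operatorname{ctr}_t(A_t)$. Then $\phi(c_t)$ is a point of $\phi(\mathbb X)$ nearest to $z'_t$, so
$$\|\bar z_t-\phi(c_t)\|\le\|\bar z_t-\phi(c^*_t)\|+2\|\bar z_t-z'_t\|.$$
With $\theta=j^{-1/2}\le1$, it follows that
$$\|\bar z_t-\phi(c_t)\|^2\le(1+\theta)\|\bar z_t-\phi(c^*_t)\|^2+\frac8\theta\|\bar z_t-z'_t\|^2.\tag{15}$$

**Probability of the extra quit.** Let $\mathcal E=\{\nu\le T,\ a^0_\nu=1\}$, and call $\sum_ta^i_t$ the lifetime of copy $i$. On $\mathcal E$, fewer than $j$ other copies have a lifetime at least as long as that of copy $0$. At most $j$ of the $k+1$ copies can have this property. By exchangeability,
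$$\mathbb P(\mathcal E)\le j/(k+1)\le1/j.\tag{16}$$

**Proof of 2).** Let $\mathbb E'$ and $\mathbb P'$ denote conditioning on $(\xi^i,\Theta^i)_{i\in[k]}$. Let $\zeta$ be the slot in which the new cycle ends, or $T$ if it does not end. Let $\Gamma$ be the cost of the original optimal strategy through $\zeta$. Lemma 1 gives
$$\mathbb E'[\Gamma+C_\zeta(X_\zeta,S_\zeta)]\le C_0(x,s).$$
If $f^*$ quits at $\zeta$, then $B=\delta(L-1)\le\delta\Gamma$. Hence $\Gamma$, this quitting charge, and $K_\zeta(X_\zeta,S_\zeta)$ have total expectation at most $K_0$.

The extra quit and the distortion in slot $\nu$ add at most $(B+1)\mathbf 1_{\mathcal E}$. For $t<\nu$, the expected distortion given $N$ and the other copies is $\mu_t(v_t+\|\bar z_t-\phi(c_t)\|^2)$. By (13) and (15), $G\le K_0+\Delta$, where
$$\Delta=(B+1)\,\mathbb P'(\mathcal E)+\theta L+\frac8\theta\,\mathbb E'\sum_{t<\nu}\mu_t\|\bar z_t-z'_t\|^2\ge0.$$
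By (12)–(14), (16) and (4),
$$\mathbb E\Delta\le\frac{B+1}j+\theta L+\frac{16}\theta\Big(\frac Lj+\frac1k\Big)\le\frac{34L}{\sqrt j}\le\delta.$$
Markov's inequality gives $\Delta\le2\delta$ with probability at least $1/2$. In particular, with probability at least $1/2$ over $\xi$, some choice of $\Theta^1,\dots,\Theta^k$ achieves this bound. ∎

For the rest of this appendix, fix $\xi$, the sets $A_t$, and the transmission rule as in Lemma 2.

### C. Sensitivity to the channel state

Let $\mathbb H\supseteq\mathbb H_0$ be a deterministic set of times. A *plan on $\mathbb H$* is a deletion rule as in Definition 1 that reads $N_h$ in place of $(S_{h-1},S_h)$.

Fix a plan. Let $o$ denote the readings so far, and let $c_t$ be the resulting estimate. The best transmitter is given by $F_T=0$ and
$$
\begin{aligned}
W_t(x,s,o)&=d(x,c_t)+F_t(x,s,o),\\
V_t(x,s,o)&=\min_u\Big\{\lambda(u)+\mathbb E\big[(1-p(S',u))K_t(x,S')+p(S',u)W_t(x,S',o')\big]\Big\},\\
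F_{t-1}(x,s,o)&=\sum_{x'}P_{xx'}V_t(x',s,o).
\end{aligned}\tag{17}
$$
Here $S'=N_t(s)$. The list $o'$ is $o$ with $N_t$ appended if $t\in\mathbb H$, and equals $o$ otherwise. The *value of the plan* is $F_0$ at the initial state.

**Lemma 3.** Let $A$ be the set retained at time $t$ under the readings $o$. For all $x,s,s'$,
$$W_t(x,s,o)\le\min\{W_t(x,s',o),\ \kappa+K_t(x,s')\}+\sum_{i\in A}\ell^i_t(x).\tag{18}$$

*Proof.* Every estimate $c_v$ with $v\ge t$ is obtained by rounding the average $z$ of $\phi(\xi^i_v)$ over a nonempty subset of $A$. Since $X_v$ is itself a possible estimate, $\|\phi(c_v)-z\|\le\|\phi(X_v)-z\|$. Therefore
$$d(X_v,c_v)\le4\|\phi(X_v)-z\|^2\le4\sum_{i\in A}d(X_v,\xi^i_v).$$

Drive the real channel from $s$ and a virtual channel from $s'$ with the same maps. Define $\sigma$ as in (3); it is independent of the source. By (3) and (6),
$$\mathbb E\sum_{v=t}^{\min(t+\sigma-1,\,T)}d(X_v,c_v)\le\sum_{i\in A}\ell^i_t(x).\tag{19}$$

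For the second term of the minimum, stay off until the channels meet, and then retry. The expected transmission cost is at most $\kappa$, and the distortion is bounded by (19). The two channels agree at the delivery, so Lemma 1 bounds the expected terminal cost by $K_t(x,s')$.

For the first term, again stay off until the channels meet. Meanwhile, simulate the optimal rule for the virtual channel, using private coins for its drops. The plan reads only maps, so it gives the same estimates in both systems. If there is no virtual delivery by the meeting time, follow the virtual rule from then on. Otherwise, retry.

In the first case, the systems have the same distortion and terminal cost, and the same transmission cost after the meeting. The second case adds three contributions.

- The expected retry cost is at most $\kappa$ times the probability of a virtual delivery by the meeting time. By Lemma 1, this is at most the expected virtual transmission cost up to that time, which the real system does not pay.
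- The additional distortion is bounded by (19).
- The terminal cost is paid later, at a time when the channels agree. By the supermartingale property, this does not increase its expectation.

All of these comparisons are stopped at $T$. Together they prove (18). ∎

### D. Removing the other channel states

**Lemma 4.** For every $m\ge0$, there are numbers $\bar\eta_t\in[0,1]$ with $\sum_t\bar\eta_t^2\le\Psi(m)/\alpha^2$, and a plan on $\mathbb H(m)$ whose value is at most
$$G+\sum_{t\notin\mathbb H(m)}e_t\bar\eta_t.\tag{20}$$

*Proof.* Write $\mathbb H=\mathbb H(m)$.

**A random plan.** Lemma 2 gives a causal map from $N_{1:T}$ to $A_{1:T}$. Freeze its arguments outside $\mathbb H$ at their realized values, and leave the others free. Since $\mathbb H\supseteq\mathbb H_0$, the result is a random plan $\Pi$ on $\mathbb H$. It is a function of $(N_t)_{t\notin\mathbb H}$. Applied to the realized readings, it produces the realized sets $A_t$.

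There are at most $2^{k|\mathbb H|\omega^{|\mathbb H|}}$ plans, so the entropy of $\Pi$ is at most $\Psi(m)$.

Let $\mathrm{TV}_t$ be the total variation distance between the law of $N_t$ given $(\Pi,N_{1:t-1})$ and its unconditional law. Put
$$\eta_t=\min\{1,\mathrm{TV}_t/\alpha\},\qquad \bar\eta_t=\mathbb E\eta_t.$$
The conditional law is pointwise at least $1-\eta_t$ times the unconditional law. Also, $\eta_t=0$ for $t\in\mathbb H$. The maps are independent, so Pinsker's inequality and the chain rule give
$$\sum_t\bar\eta_t^2\le\frac1{2\alpha^2}\sum_t\mathrm I(N_t;\Pi\mid N_{1:t-1})\le\frac{\Psi(m)}{\alpha^2}.$$

**A change of accounting.** Run the transmission rule of Lemma 2, but replace the charge $\lambda(U_t)$ by
$$\lambda(U_t)-\kappa q(S_{t-1},U_t)+\kappa\,\mathbf 1_{\{\text{delivery in slot }t\}}.$$
The unconditional expected total cost is still $G$.

Let $\Phi_t$ be the cost accumulated in this way through slot $t$, including the terminal charge if the cycle has ended. If it has not ended, add $F_t(X_t,S_t,o)$, computed from (17) for the plan $\Pi$. Then $\Phi_0$ is the value of $\Pi$, and $\mathbb E\Phi_T=G$.

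**One slot.** Condition on $\Pi$ and on the history through slot $t-1$, and suppose that the cycle is still running. The source is independent of $(N,\Theta)$, so the conditional mean of $V:=V_t(X_t,S_{t-1},o)$ is $F_{t-1}(X_{t-1},S_{t-1},o)$.

Condition further on $X_t=x$. This determines the power $u$. Write $s=S_{t-1}$. Given also $N_t$, the expected cost of slot $t$ plus the new cost-to-go is at least
$$Z=\big[\lambda(u)-\kappa q(s,u)\big]+(1-p(S_t,u))\big[\kappa+K_t(x,S_t)\big]+p(S_t,u)W_t(x,S_t,o').$$
Here we used that the quitting charge is at least $F_t$. By (17), the mean of $Z$ under the unconditional law of $N_t$ is at least $V$. For $t\in\mathbb H$ that law is also the conditional law, so $\mathbb E[\Phi_t-\Phi_{t-1}]\ge0$.

Now let $t\notin\mathbb H$, so that $o'=o$ and $A_t=A_{t-1}$. Put $\ell=\sum_{i\in A_{t-1}}\ell^i_t(x)$. Choosing power $0$ in (17) shows that $V\le\max_{s''}W_t(x,s'',o)$. The first bracket in $Z$ is nonnegative. Lemma 3 therefore gives $Z\ge V-\ell$ for every value of $N_t$.

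Thus $Z-V+\ell$ is nonnegative, and its mean under the unconditional law of $N_t$ is at least $\ell$. Its conditional mean is then at least $(1-\eta_t)\ell$. Consequently,
$$\mathbb E[\Phi_t-\Phi_{t-1}]\ge-\mathbb E\Big[\eta_t\,\mathbf 1_{\{\text{running after }t-1\}}\sum_{i\in A_{t-1}}\ell^i_t(X_t)\Big].\tag{21}$$

**Separating source and channel.** While the cycle is running, part 3) of Lemma 2 gives
$$w^i_{t-1}\ge1-\frac{18L}{36L}=\frac12\qquad\text{for } i\in A_{t-1}.$$
The factor multiplying $\eta_t$ in (21) is therefore at most $2\sum_{i=1}^kw^i_{t-1}\ell^i_t(X_t)$. This bound depends only on the source, whereas $\eta_t$ depends only on $N$. Hence the right side of (21) is at least $-e_t\bar\eta_t$.

Summing over $t$ shows that the expected value of $\Pi$ is at most (20). Some realization of $\Pi$ is at least as good. ∎

### E. Completion of the proof

We first show that the scores have a bounded sum. Fix $i$ and $l$, and abbreviate $w_t=w^i_t$ and $d_t=d(X_t,\xi^i_t)$. The sequence $w_t$ is nonincreasing in $[0,1]$, and $w_{t-1}d_t=36L(w_{t-1}-w_t)$. Therefore
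$$\sum_{t=1}^{T-l}w_{t-1}d_{t+l}\le\sum_{t=1}^{T-l}w_{t+l-1}d_{t+l}+\sum_{t=1}^{T-l}(w_{t-1}-w_{t+l-1})\le36L+l.$$
With (6), (7) and the Markov property of the source, this gives $\sum_te_t\le\bar e$.

Rank the times by decreasing score. Among the $I$ disjoint ranges of ranks $(m_i,m_{i+1}]$, $0\le i<I$, one has total score at most $\delta$. Apply Lemma 4 with the corresponding $m_i$. The times in this range contribute at most $\delta$ to (20).

Each time of rank above $m_{i+1}$ has score at most $\bar e/m_{i+1}$. By the Cauchy–Schwarz inequality and (8), these times contribute at most
$$\Big(\frac{\bar e^2}{m_{i+1}}\Big)^{1/2}\Big(\frac{\Psi(m_i)}{\alpha^2}\Big)^{1/2}\le\delta.$$
Thus some plan on $\mathbb H(m_i)\subseteq\mathbb H(m_I)$ has value at most $G+2\delta\le K_0+4\delta$. Its optimal transmitter, given by (17), never quits.

It remains to remove the agents' access to the maps. In the original model, draw maps $N'_t$ with the same law, independently of everything else. Define $N_t(S_{t-1})=S_t$, and $N_t(s)=N'_t(s)$ for $s\ne S_{t-1}$. These maps have the required joint law with $S$.

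Fix a realization of $N'$ for which the conditional cost is at most its mean. Each $N_h$ is now a function of $(S_{h-1},S_h)$. The plan becomes a member of $\mathcal G(\xi)$, and its transmitter becomes admissible in (5). This proves (9). ∎

## Appendix B. Proofs of Theorems 1 and 2 and Corollary 1

*Theorems 1 and 2.* By Proposition 1 and a union bound, with probability at least $1-\gamma$, the candidates drawn for every $(r,x,s)$ include one that satisfies the bound in (9). Assume this event.

Form a comparison strategy that uses these candidates, together with their optimal transmitters for the terminal cost $K$. Let $J$ be its cost and $n_d$ its expected number of deliveries. Backward induction over the cycles, followed by part 3) of Lemma 1, gives
$$J\le K_0+4\delta(1+n_d)\le(1+\delta)J^*+4\delta+4\delta J/\kappa.$$
By (4), $\delta\le\varepsilon/20$ and $4\delta/\kappa\le\varepsilon/5$. Hence
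$$J\le(1+\varepsilon/4)\big[(1+\varepsilon/20)J^*+\varepsilon/5\big]\le(1+\varepsilon)J^*+\varepsilon.$$

The returned strategy has cost $\hat C_0$. Since (5) is monotone in the terminal cost, backward induction gives $\hat C_0\le J$ for every initial state. The strategy has the form stated in Theorem 1. As the algorithm succeeds with positive probability, Theorem 1 follows.

For one ensemble, the functions $\ell^i_t$ are computed by a backward recursion, and the vectors $\big(\mathbb E[w^i_{t-1}\mathbf 1_{\{X_t=z\}}]\big)_{z\in\mathbb X}$ by a forward recursion. These recursions, the sampling, the centroids, the selection of reading times, and the evaluation of all candidates take $O(n^2T)$ operations. There are $n|\mathbb S|T$ triples $(r,x,s)$, each with $O(\log(2nT/\gamma))$ ensembles. This proves Theorem 2. ∎

*Corollary 1.* Run the given strategy for a block of $T$ slots, apply the retry rule until a delivery occurs, and start a new block. The starting times of the blocks are stopping times determined by $(S,\Theta)$.

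Place any competing strategy on the same probability space. Condition on the history at the start of a block, with current state $(x,s)$. As in Lemma 1, the competitor's expected cost in the block is at least $C_0(x,s)$. Our expected cost in the block and the following retry phase is at most $(1+\varepsilon)C_0(x,s)+\varepsilon+B$.

At most $t/T+1$ blocks start by time $t$, and all of them end by time $t+T$. Our expected cost through time $t$ is therefore at most $1+\varepsilon$ times the competitor's cost through $t+T$, plus $(B+1)(t/T+1)$. Divide by $t$ and let $t\to\infty$. ∎

## Appendix C. Proof of Theorem 3

It suffices to exhibit one transmitter, which may be randomized. Fix an optimal strategy as a *reference*, and run it on the same source, channel states and variables $\Theta_t$.

Let $r$ be the last real delivery time, or $0$. The simulated states $\tilde X_{r+1},\tilde X_{r+2},\dots$ form an independent continuation of the source from $X_r$. We regard this continuation as drawn in full at time $r$.

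For a continuation $z$ of $X_{0:r}$, let $u_t(z)$ be the power that the reference would use at time $t$ after blanks in slots $r+1,\dots,t-1$. Let $a_t(z)$ be the indicator that it would see only blanks in slots $r+1,\dots,t$. Let $c_t$ be its estimate after those blanks. The real transmitter uses
$$U_t=\max\{u_t(X),u_t(\tilde X)\}.$$

By monotonicity of $p$, the real cycle survives slot $t$ exactly when $a_t(X)a_t(\tilde X)=1$. In particular, every reference delivery is a real delivery. The transmitter does not need to observe $\Theta_t$ to track the reference. After a real delivery it learns $S_t$, and it declares a reference delivery with probability
$$\frac{1-p(S_t,u_t(X))}{1-p(S_t,U_t)}.$$
This produces the same joint law.

Condition on the history through a cycle start $r$, and on all of $S$ and $\Theta$. The continuations $X$ and $\tilde X$ are then i.i.d., and $c_t$ is fixed. Since $\lambda(\max\{u,u'\})\le\lambda(u)+\lambda(u')$, symmetry gives
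$$\mathbb E\big[a_{t-1}(X)a_{t-1}(\tilde X)\lambda(U_t)\big]\le2\,\mathbb E\big[a_{t-1}(X)a_{t-1}(\tilde X)\lambda(u_t(X))\big].$$

For i.i.d. $Z,Z'$ and any $c$, we have $\mathbb E\,d(Z,Z')\le2\,\mathbb E\,d(Z,c)$. For a metric this is the triangle inequality. For a squared Hilbert distance, the left side is twice the variance. The continuations remain i.i.d. given $a_t(X)=a_t(\tilde X)=1$, so
$$\mathbb E\big[a_t(X)a_t(\tilde X)d(X_t,\tilde X_t)\big]\le2\,\mathbb E\big[a_t(X)a_t(\tilde X)d(X_t,c_t)\big].$$

On the indicated events, $u_t(X)$ and $c_t$ are the actual decisions of the reference. For fixed $t$, the events belonging to different cycle starts $r$ are disjoint. Summing over $r$ and $t$ proves the theorem. ∎

## Appendix D. Proof of Proposition 2

We use the following result [16]: for some $c>0$, it is NP-hard to approximate the value of the maximum directed cut of a directed graph within a factor $1-c$.

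Take a loopless directed graph with vertices $1,\dots,T$ and a nonempty arc set $E$. The alphabet consists of an initial state, the pairs $(e,t)\in E\times[T]$, and two symbols $0$ and $1$ that the source never visits. The source chooses $e$ uniformly and then visits $(e,1),\dots,(e,T)$, the last of which is absorbing. A transmission costs $1$ and always succeeds.

For $z\in\{0,1\}$, let $d((e,t),z)=1$ if $t$ is the tail of $e$ and $z=0$, or if $t$ is the head of $e$ and $z=1$. Otherwise let $d((e,t),z)=0$. All remaining off-diagonal distortions equal $1$.

Before the first delivery, every estimate is dominated by $0$ or by $1$. The estimates therefore specify a partition of the vertices. An arc with tail labeled $1$ and head labeled $0$ costs nothing. Any other arc costs at least $1$, and exactly $1$ if it is transmitted in the first slot. Hence
$$J^*=1-\frac{\text{maximum directed cut}}{|E|}.$$

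A cost satisfying (1) determines this fraction to within $2\varepsilon$. A random partition shows that the fraction is at least $1/4$. Taking $\varepsilon<c/8$ completes the proof. ∎

## References

[1] J. Chakravorty and A. Mahajan, "Remote estimation over a packet-drop channel with Markovian state," arXiv:1807.09706, 2018.

[2] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, no. 9, 2011.

[3] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, vol. 58, no. 9, 2013.

[4] X. Ren, J. Wu, K. H. Johansson, G. Shi, and L. Shi, "Infinite horizon optimal transmission power control for remote state estimation over fading channels," *IEEE Trans. Autom. Control*, vol. 63, no. 1, 2018.

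[5] M. Dutta, R. Singh, and S. Bhatnagar, "Jointly optimal policies for remote estimation of autoregressive Markov processes over time-correlated fading channel," arXiv:2512.21630, 2025.

[6] A. Molin and S. Hirche, "Event-triggered estimation of linear systems: An iterative algorithm and optimality properties," arXiv:1203.4980, 2012.

[7] S. Aggarwal, D. Maity, and T. Başar, "The silence that speaks: Neural estimation via communication gaps," arXiv:2512.01056, 2025.

[8] R. Planchon, F. Chiariotti, F. Mason, A. Zanella, and D. Gündüz, "On the optimality of implicit feedback in Markov decision processes over imperfect links," arXiv:2611.06365, 2026.

[9] R. Cogill, S. Lall, and J. P. Hespanha, "A constant factor approximation algorithm for event-based sampling," in *Proc. American Control Conference*, 2007.

[10] C. Lusena, J. Goldsmith, and M. Mundhenk, "Nonapproximability results for partially observable Markov decision processes," *J. Artificial Intelligence Research*, vol. 14, 2001.

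[11] M. Inaba, N. Katoh, and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering," in *Proc. Symposium on Computational Geometry*, 1994.

[12] A. Kumar, Y. Sabharwal, and S. Sen, "Linear-time approximation schemes for clustering problems in any dimensions," *J. ACM*, vol. 57, no. 2, 2010.

[13] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

[14] T. Tao, "Szemerédi's regularity lemma revisited," *Contributions to Discrete Mathematics*, vol. 1, no. 1, 2006.

[15] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inf. Theory*, vol. 13, no. 1, 1967.

[16] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, no. 4, 2001.
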